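# A Short Stability Proof for Distributed Transaction Processing in Blockchain Sharding with Cyclic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharded blockchain splits its accounts among $s$ shards that work in parallel. An adversary generates transactions, each accessing at most $k$ shards, with rate $\rho$ and burstiness $b$ per shard. A scheduler is stable if its queues and latency stay bounded. The main theorem of Adhikari, Busch, and Kowalski (2025) states that a multi-leader scheduler is stable under partial synchrony for $\rho\le 1/(16\ell\kappa)$. Here $\kappa=\min\{k,\sqrt s\}$, and $\ell=O(\log D\log s)$ counts the sublayers in a clustering of a shard graph of diameter $D$.

We give a short proof that such a scheduler exists in the same model, with $12$ in place of $16$ and with smaller queue and latency bounds. The scheduler keeps their clusters, leaders, and commit procedure. Instead of passing control of the shards on request, it passes control in a fixed cyclic order, through a top cluster of all shards that is added if absent. The proof consists of two lemmas and one inequality, with no case analysis. It also gives a single-leader scheduler that is stable for $\rho\le 1/(6\kappa)$. Our bounds concern the modified schedulers; we show that the original single-leader pseudocode, read literally, is unstable.

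## 1 Introduction

A blockchain in which every node processes every transaction scales poorly. Sharding addresses this by dividing the nodes into groups, called *shards*, each with its own accounts and ledger. Transactions on different accounts can then proceed in parallel, while a scheduler orders those that conflict.

This work concerns the stability of such schedulers under worst-case arrivals. Adhikari, Busch, and Kowalski [3] study the problem in a partially synchronous network with message delay at most $\mathfrak D$. They group the shards into a hierarchy of clusters, and each cluster has a leader that processes the transactions assigned to it. Their main result, Theorem 5.5 of [3], gives a stable injection rate that is independent of $\mathfrak D$ and depends only logarithmically on the network diameter. It builds on their single-leader result, Theorem 4.4.

Their analysis cuts time into intervals and maintains two invariants by an induction with five subcases. The time to process a batch is bounded by another case analysis, which separates transactions that access many shards from those that access few. Our aim is to obtain all the bounds of both theorems without these steps.

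| | Stated in [3] | This paper (Corollary 5.3) |
|---|---|---|
| **Single leader** | | |
| Injection rate | $1/(16\kappa)$ | $1/(6\kappa)$ |
| Pending transactions | $(4b+96\rho\mathfrak D)s$ | $(2b+30\rho\mathfrak D)s$ |
| Latency | $32\kappa b+96\mathfrak D$ | $6\kappa b+30\mathfrak D$ |
| **Multiple leaders** | | |
| Injection rate | $1/(16\ell\kappa)$ | $1/(12\ell\kappa)$ |
| Pending transactions | $(4b+96\rho\ell\mathfrak D)s$ | $(2b+60\rho\ell\mathfrak D)s$ |
| Latency | $32\ell\kappa b+96\ell\mathfrak D$ | $12\ell\kappa b+60\ell\mathfrak D$ |
| Control of shards | passed on request | passed cyclically |

*Table 1. Both columns use the same model, with $\kappa=\min\{k,\sqrt s\}$ and $\ell=c_1\log D\log s$ for the same constant $c_1$.*

**Contributions.** We prove the bounds in Table 1 using three simplifications.

- **One count for all greedy colorings.** A transaction with a high color must access many shards. Summing over the colors gives the $\sqrt s$ bound directly (Lemma 4.1).
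- **A fixed order of control.** Control of each shard cycles through the clusters that contain it, and a leader processes its whole queue in its turn. A transaction then waits for at most two cycles (Lemma 5.1). No thresholds, version numbers, or separate deadlock argument are needed.
- **The first late transaction.** Until some transaction misses its deadline, every batch consists of recent transactions and so is processed quickly. One inequality then shows that no deadline is missed (Theorem 5.2). This replaces the induction over intervals, for one leader and for many at once.

The second item changes the scheduler. Section 5.4 explains why we do not analyze the original pseudocode, and what the change costs.

**Paper Organization.** Section 2 reviews related work and Section 3 fixes the model. Section 4 analyzes one batch at one leader. Section 5 presents the scheduler and proves the main theorem. Section 6 concludes.

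## 2 Related Work

Adversarial queuing theory originates with Borodin *et al.* [7], and the leaky-bucket form used here appears in Andrews *et al.* [4]. Busch, Chlebus, Kowalski, and Poudel [8] applied it to transactional memory. Their analysis already contains the interval induction and the split into heavy and light transactions.

Adhikari, Busch, and Kowalski [2] carried these methods over to synchronous sharding. In that model they showed that no scheduler is stable above rate $\max\{2/(k+1),\,2/\lfloor\sqrt{2s}\rfloor\}$. Their basic scheduler processes all waiting transactions in each epoch, as our leaders do in each turn. The rate of their multi-leader scheduler is inversely proportional to the distance between a transaction and its shards.

The closest work is [3], which removes this dependence on distance. We take from it the model, the cluster hierarchy, the commit procedure, and the idea that lower clusters can use control as it travels upward. We use none of its lemmas. Adhikari, Busch, and Popovic [1] study a similar commit procedure, with competitive ratio as the objective.

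Our other tools are also adapted from known ones. Cyclic control is a form of the scheduling by edge reversal studied by Barbosa and Gafni [5]. Arguing up to the first missed deadline is a variant of the time-stopping method of network calculus [6, 9]. Lemma 4.1 adapts the textbook count showing that a graph with $m$ edges can be colored with $O(\sqrt m)$ colors [10].

## 3 Technical Preliminaries

We use the model and time accounting of [3]. The $s$ shards form a graph $G_s$ of diameter $D$. Each shard masks its Byzantine nodes by internal consensus and acts as one reliable process. Each account belongs to exactly one shard.

**Transactions and Subtransactions.** A transaction $T$ is generated at its *home shard*. It has one subtransaction for each *destination shard* whose accounts it accesses. We write $|T|$ for the number of destination shards, so $1\le |T|\le k$. Two transactions *conflict* if they access a common account and at least one of them writes it. In particular, conflicting transactions share a destination shard.

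A set $B$ of transactions has *congestion at most $g$* if each shard is a destination of at most $g$ of them. Counting by shards then gives

$$|B|\;\le\;\sum_{T\in B}|T|\;\le\; sg. \tag{1}$$

**Communication Model.** Communication is partially synchronous [11], and we call the Global Stabilization Time (GST) time $0$. The execution starts at or before this time. A message sent at time $t$ arrives by $\max\{t,0\}+\mathfrak D$, where $\mathfrak D\ge1$ includes the consensus and handling that the message requires.

After GST, each of the following takes at most one time unit: coloring a conflict graph, pre-committing one color class, and appending a batch to a ledger. As usual, only finitely many events occur in a bounded time.

**Adversarial Model.** The transactions generated in any time interval of length $t>0$ have congestion at most $\rho t+b$. Following [3], transactions generated before GST are charged to the burstiness: they count as generated at time $0$.

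A transaction is *finished* once its leader has aborted it or has learned that all its destination shards have appended it. Until then it is *pending*. Its *latency* is the time from generation until it is finished. Throughout, $\kappa=\min\{k,\sqrt s\}$.

## 4 Batch Processing with a Single Leader

**High-level Idea.** A leader fetches the accounts needed by a batch of transactions, executes the batch on its local copies, and sends back the results. Communication is thus paid for once per batch. This is the commit procedure of [3].

> **Procedure 1: Process$(B)$**
>
> 1. Color $B$ greedily in any order. That is, give each transaction the least positive integer not used by an earlier transaction that conflicts with it.
> 2. Request the states of the accounts accessed by $B$, and wait for the replies.
> 3. For each color in increasing order, pre-commit or abort the transactions of that color, updating the local copies.
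> 4. Send each destination shard its pre-committed subtransactions in this order. The shard appends them to its ledger and acknowledges. Return when all acknowledgments have arrived.

### 4.1 Analysis for Procedure 1

Suppose that $\chi$ colors are used and that no other batch is using the shards involved. After GST, the four steps take at most $1$, $2\mathfrak D$, $\chi$, and $2\mathfrak D+1$ time units. Hence a call made at time $t$ returns, with all of $B$ finished, by time

$$\max\{t,0\}+\chi+6\mathfrak D. \tag{2}$$

**Lemma 4.1.** *Every greedy coloring of a batch with congestion at most $g$ uses at most $g\min\{k,\sqrt{2s}\}\le\frac32\kappa g$ colors.*

*Proof.* Let the batch be nonempty, and let its colors be $1,\dots,\chi$. A transaction $T$ of color $c$ conflicts with a transaction of each smaller color. So at least $c$ transactions, counting $T$, access the destination shards of $T$. Therefore $c\le g|T|$.

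Taking $c=\chi$ gives $\chi\le gk$. Summing over one transaction of each color and using (1) gives $\chi^2/2\le 1+\dots+\chi\le sg^2$. ∎

## 5 Event-Driven Scheduler with Multiple Leaders

### 5.1 Shard Clustering

A *hierarchy of height $H$* is a sequence $\mathcal P_1,\dots,\mathcal P_H$ of partitions of the shards, in which $\mathcal P_H$ has a single part, the *top cluster*. The parts of $\mathcal P_h$ are the *clusters of height $h$*, and $C_h(S)$ denotes the one containing shard $S$. Clusters of different heights are regarded as distinct.

Each cluster has one of its shards as its *leader*. The home shard of a transaction assigns it to a *home cluster* that contains all its destination shards. The analysis needs no other property of the hierarchy.

The clustering in [3] is precomputed from the sparse covers of [12]. It is a sequence of at most $\ell=c_1\log D\log s$ partitions, called sublayers; this count defines the constant $c_1$ there. The home cluster of a transaction is the lowest cluster containing the ball around its home shard that reaches its farthest destination shard.

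If the last sublayer is not a single cluster, we append a top cluster with an arbitrary leader. This gives a hierarchy of height

$$H\le \ell+1\le 2\ell. \tag{3}$$

### 5.2 Multi-leader Scheduling Algorithm

Control of each shard $S$ is represented by a *token*, which visits $C_1(S),\dots,C_H(S)$ in cyclic order. Initially it is at the leader of $C_1(S)$. The leader of each cluster $C$ keeps a queue $PQ_C$, initially empty.

> **Algorithm 2: CyclicScheduler**
>
> **Upon** generation of a transaction $T$:
> 1. The home shard sends $T$ to the leader of its home cluster $C$, which adds it to $PQ_C$ on receipt.
>
> **Upon** the leader of $C\in\mathcal P_h$ collecting the tokens of all shards in $C$:
> 1. Form the batch $B\leftarrow PQ_C$, and empty $PQ_C$.
> 2. Run Process$(B)$ to completion.
> 3. Send the token of each $S\in C$ to the leader of $C_{h+1}(S)$, reading $H+1$ as $1$.

One execution of the second handler is a *turn* of $C$; its batch may be empty. The $r$-th turns of all clusters form *sweep $r$*. Simultaneous turns hold different tokens, so they involve disjoint sets of shards, and (2) applies to each of them.

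The algorithm uses no clocks and no knowledge of $\rho$, $b$, $k$, or $\mathfrak D$. Tokens carry no transactions, and each leader schedules only those of its own cluster.

### 5.3 Analysis for Multi-leader Scheduler

**Lemma 5.1.** *Let $u,x\ge0$ and $u'=u+2H(x+7\mathfrak D)$. Suppose that every batch formed by time $u'$ uses at most $x$ colors. Then every transaction that reaches its leader by time $u$ is finished by time $u'$.*

*Proof.* Let $r$ be the first sweep in which the turn of the top cluster has not ended by time $u$. Every token passes through the top cluster at the end of each sweep. Hence at time $u$ all sweeps before $r$ have ended, and sweep $r+1$ has not begun. A turn takes the whole queue, so it suffices to show that sweep $r+1$ ends by time $u'$.

Divide sweeps $r$ and $r+1$ into $2H$ successive *stages*, one for each sweep and height, and put $u_i=u+i(x+7\mathfrak D)$. Suppose that the turns of all stages and sweeps before stage $i$ have ended by time $u_{i-1}$, as is true for $i=1$. Then every leader in stage $i$ has collected its tokens and formed its batch by time $u_{i-1}+\mathfrak D\le u'$. That batch uses at most $x$ colors, so by (2) the turn ends by time $u_i$. By induction, the last stage ends by time $u_{2H}=u'$. ∎

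**Theorem 5.2 (Stability).** *Run Algorithm 2 on a hierarchy of height $H$, in the model of Section 3, with $\rho\le 1/(6H\kappa)$. Then every transaction has latency at most*

$$\tau:=6H\kappa b+30H\mathfrak D,$$

*and at most $(2b+30\rho H\mathfrak D)s$ transactions are pending at any time.*

*Proof.* Call a transaction *late* if it is not finished within time $\tau$ of its generation. Suppose that one exists. Only finitely many transactions are generated by any given time, so we can choose a late transaction $T$ with the smallest generation time $t\ge0$.

Consider a time $v$ with $0\le v\le t+\tau$. A transaction generated before $v-\tau$ is older than $T$, so it is not late and is finished by time $v$. Thus the transactions pending at time $v$ were generated in $[v-\tau,v]$ and have congestion at most $\rho\tau+b$. This bound also holds before time $0$, when all pending transactions count as generated at time $0$.

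A batch consists of transactions that are pending when it is formed. By Lemma 4.1, every batch formed by time $t+\tau$ therefore uses at most $x=\frac32\kappa(\rho\tau+b)$ colors.

The transaction $T$ reaches its leader by time $u=t+\mathfrak D$. Since $3H\kappa\rho\le\frac12$,

$$u+2H(x+7\mathfrak D)\;\le\;t+\frac{\tau}{2}+3H\kappa b+15H\mathfrak D\;=\;t+\tau .$$

So Lemma 5.1 applies, and $T$ is finished by time $t+\tau$. This contradiction proves the latency bound.

It follows that the transactions pending at any time were generated within an interval of length $\tau$. By (1), their number is at most $(\rho\tau+b)s\le(2b+30\rho H\mathfrak D)s$. ∎

**Corollary 5.3.** *In the model of Section 3, Algorithm 2 has the following guarantees.*

1. *(Multiple leaders.) Use the clustering of [3], completed as in Section 5.1, and let $\ell=c_1\log D\log s$. If*
$$\rho\le\frac1{12\ell}\max\Big\{\frac1k,\frac1{\sqrt s}\Big\},$$
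*then at most $(2b+60\rho\ell\mathfrak D)s$ transactions are pending at any time, and the latency is at most $12\ell\kappa b+60\ell\mathfrak D$.*

2. *(Single leader.) Use one cluster containing all shards. If $\rho\le\frac16\max\{1/k,1/\sqrt s\}$, then at most $(2b+30\rho\mathfrak D)s$ transactions are pending at any time, and the latency is at most $6\kappa b+30\mathfrak D$.*

*In particular, Algorithm 2 meets the queue and latency bounds of Theorems 5.5 and 4.4 of [3] at every rate that those theorems allow.*

*Proof.* We have $\max\{1/k,1/\sqrt s\}=1/\kappa$. Apply Theorem 5.2 with $H\le2\ell$, from (3), and with $H=1$. Table 1 gives the comparison with [3]. ∎

**Corollary 5.4 (Safety and liveness).** *Algorithm 2 commits transactions atomically and serializably, whatever the message delays. Under the hypotheses of Theorem 5.2, every transaction is committed or aborted.*

*Proof.* One leader decides all the subtransactions of a transaction together and delivers the decision reliably, which gives atomicity.

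Order the transactions by sweep, then height, then cluster, then position in Step 3 of Procedure 1. The token of a shard visits its turns in this order, and it leaves a turn only after the batch has been appended. So each batch reads the states left by the earlier batches. Within a batch, the colors are executed in order, and transactions of equal color do not conflict. The outcome is therefore that of the serial execution in this order.

Liveness follows from the latency bound. ∎

### 5.4 Relation to the Original Pseudocode

This subsection is not used in the proofs. It explains the two respects in which Algorithm 2 departs from [3].

**One batch at a time.** Algorithm 1 of [3] starts a new batch whenever the schedule length of its queue reaches a threshold, even if earlier batches are unfinished. The threshold starts at zero, is set to the schedule length of each new batch, and otherwise only decreases. This rule does not guarantee stability.

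**Example 5.5.** Let $k=b=1$ and $\rho=1/16$, which Theorem 4.4 of [3] allows. Let $\mathfrak D=17$, and let messages between the leader and another shard $S$ take $16$ time units. Every $16$ time units, generate one transaction that increments a fixed account of $S$.

By induction, each arrival finds the leader's queue empty and the threshold no larger than the schedule length of one transaction. So every transaction forms its own batch. A batch occupies the account from the moment $S$ sends its state until the result returns, which takes at least $32$ time units. Transactions thus arrive at least twice as fast as they commit, and the backlog grows without bound.

The gap is in the use of Lemma 4.2 of [3]. That lemma charges the communication cost once for all the transactions of an interval, but the algorithm may split them into many batches. In Algorithm 2, all transactions that reach a leader during its turn share the next batch.

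**A fixed order of control.** The multi-leader pseudocode of [3] does not fix an order among competing requests for control, and Lemma 5.3 there counts only the time spent waiting for lower clusters. Some fairness rule is needed. A leader that always yields to higher clusters can be blocked by two of them that hold two of its shards in alternating, overlapping periods.

The cyclic order supplies such a rule, at a price. Tokens move even when the queues are empty, and a transaction with nearby destinations may wait for distant clusters to complete a sweep. Neither effect weakens the stated guarantees: the theorems of [3] do not bound the number of messages, and their latency bounds use the global delay $\mathfrak D$.

## 6 Conclusions

With cyclic control, the single-leader and multi-leader stability bounds of [3] follow from one short argument, with better constants. The argument uses only that each height partitions the shards and that the top cluster contains them all. Any clustering with fewer sublayers therefore gives a higher stable rate. We leave open whether an equally short proof exists for a scheduler that passes control only on request and gives nearby transactions lower latency.
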